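# A Resolution Law for Steganography in Quantized Gaussian Multimedia

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Square Root Law (SRL) predicts that a cover with $n$ elements can hide a payload of order $\sqrt n$. This paper shows that the prediction fails for correlated quantized Gaussian covers when $n$ grows through resolution, and determines the law that replaces it. The cover is a stationary Gaussian field on a torus of dimension $d\ge2$, with a power-law spectrum of smoothness $\nu>0$, passed through a fixed quantizer with at least three levels. A codeword from a secret codebook is added before quantization. The warden knows the cover distribution exactly, and security is measured by KL divergence. For a fixed, sufficiently large field of view, the maximum payload is proved to have the same order as the entropy of the cover. This order is $n^{1-\nu/d}$ for $\nu<1$, $n^{1-1/d}(\ln n)^{1/(2d)}$ for $\nu=1$, and $n^{(d-1)/(\nu+d-1)}$ for $\nu>1$. For images it is never $\sqrt n$. For $\nu<1$, the joint dependence on resolution and field of view is also determined up to a factor $(\ln n)^{3/2}$: the payload is the entropy per unit area times the square root of the area.

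## I. Introduction

A steganographic sender alters an ordinary image or video so that a receiver can read a message while a warden cannot tell that anything was altered. The basic question is how the secure payload depends on the cover. The usual answer is the SRL, under which the payload grows as the square root of the number $n$ of cover elements.

El-Arsh et al. [1] sought an analytic form of this law for multimedia. They modeled the cover by a Correlated Multivariate Quantized Gaussian Distribution (CMQGD) and proposed a Gaussian codebook whose covariance is proportional to that of the cover. For a divergence budget $\delta$ they obtained about $\sqrt{\delta n}$ nats, whatever the covariance. Their calculation, however, replaces the quantized distributions by continuous ones. The payload of the quantized model was therefore left undetermined. They also expected textured covers to carry more than smooth ones, a difference that their formula does not show.

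A cover can gain pixels in two ways: its field of view $A$ can grow, or its resolution $N$ can grow. This paper shows that the two obey different laws. Consider CMQGD covers with a power-law spectrum, a fixed quantizer, and embedding before quantization. Let $h_N$ denote the order of the entropy per unit area. The following are proved for large $A$ and $N$.

- A payload of order $\sqrt{\delta A}\,h_N$, less a constant, is achievable. The sender never looks at the cover.
- For fixed $A$ and $\delta$, this order is optimal for every smoothness $\nu$, even among senders who do see the cover.
- For rough covers, $\nu<1$, it is optimal jointly in $A$, $N$ and $\delta$, up to a logarithmic factor.

The reason is that a finely sampled, quantized field is a drawing of a few contours. Nearly all of its entropy lies in the fine shape of these contours. Multiplying the field near a contour by a constant, about the level of that contour, does not change the shape. The warden therefore learns about the amplitude only from coarse features, and there are about $A$ of those. The receiver, who has the codebook, can use all $Ah_N$ fine features.

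Section II reviews earlier work. Sections III and IV give the communication model and the cover model. Section V states the results and proves the divergence bound behind them. Achievability and the converses are proved in Sections VI and VII. Sections VIII and IX relate the results to the SRL and discuss their limits, and Section X concludes. Supporting estimates are proved in the appendices.

## II. Related Work

The SRL was tested on images in [2] and proved for Markov covers in [3]. It was extended to wider classes of dependent covers in [4]. These theorems require that a pixel not be almost determined by its neighbors, which fails when a fixed scene is sampled ever more finely. Kodovský and Fridrich [5] studied how downsampling changes the detectability of given embedding methods.

In covert communication, the SRL was proved for Gaussian noise in [6], and its constant was found in [7]. Bouette, Luzzi and Wang [8] showed that the payload is asymptotic to $\sqrt{\delta n}$ for unquantized Gaussian noise with any nonsingular covariance. This is the closest earlier result. It shows that every departure from $\sqrt n$ below is caused by the quantizer.

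The SRL can be exceeded when the embedding depends on the cover [9], or when the warden is uncertain about the noise level [10]. Neither resource is used here. Adding a signal that imitates the source before quantization is also the idea of natural steganography [11], where the stego object imitates a noisier source.

For Brownian motion under fixed rounding, the usual volatility estimators are known to measure local time at the rounding boundaries instead [12], [13]. Lemma 4 is in the same spirit. The exponent obtained for $\nu>1$ matches the effective dimension in boundary estimation [14].

The proofs borrow image pyramids [15], entropy bounds by adapted drifts [16], and the moment method for local times [17]. They also use the idea of charging divergence only to the variables that an exploration reveals [18].

## III. System Model and Problem Statement

Fix $d\ge2$, an integer $L$, and a resolution $N=2^J$. Let
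$$G_j=(2^{-j}\mathbb Z/L\mathbb Z)^d,\qquad 0\le j\le J.$$
The pixels are the points of $G_J$. The field of view is $A=L^d$, so $n=AN^d$. A *cube of level $j$* is the set of pixels in $z+[0,2^{-j})^d$ for some $z\in G_j$. The $A$ cubes of level $0$ are called *blocks*.

The *precover* $g$ is a centered Gaussian vector indexed by the pixels, with covariance $\Sigma$. The quantizer has fixed thresholds $\mathcal T=\{t_1<\dots<t_K\}$, where $K\ge2$. It acts on each pixel by $Q(y)=\#\{i:t_i\le y\}$. The cover and stego objects are
$$\mathbf c=Q(g),\qquad \mathbf s=Q(g+m),$$
with distributions $P_c$ and $P_s$.

The real vector $m$ is generated from a secret key and a uniform message $W\in\{1,\dots,M\}$, independently of $g$. The receiver sees $\mathbf s$ and the key. The warden sees only $\mathbf s$. If $m$ is centered Gaussian with covariance $\Sigma_m$, then $P_s$ is the CMQGD with covariance $\Sigma+\Sigma_m$, which is the stego distribution of [1].

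### A. Problem Statement

Fix $\varepsilon\in(0,1)$. For $\delta\in(0,1]$, let $M^*$ be the largest $M$ for which some code satisfies
$$\mathcal D(P_s\|P_c)\le\delta,\qquad \Pr(\hat W\ne W)\le\varepsilon. \tag{1}$$
Both quantities are averaged over the message and the key. By Pinsker's inequality, the two error probabilities of any detector then sum to at least $1-\sqrt{\delta/2}$. The problem is to determine $\ln M^*$.

## IV. Stochastic Multimedia Model

The precover is assumed to be stationary. Its covariance then has an eigenvalue $\hat\Sigma(k)$ for each frequency $k\in\frac{2\pi}{L}\mathbb Z^d\cap(-\pi N,\pi N]^d$. The only further assumption is that, for fixed $\nu>0$ and $C_0$,
$$C_0^{-1}\le \frac{\hat\Sigma(k)}{N^d(1+|k|)^{-2\nu-d}}\le C_0 . \tag{2}$$
Sampled periodic Matérn fields satisfy (2). So does the Gibbs field with precision matrix $N^{-d}(I+N^2\mathcal L)^r$, where $\mathcal L$ is the grid Laplacian and $r>d/2$ is an integer. In that case $\nu=r-d/2$.

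Throughout, $c$ and $C$ denote positive constants that depend only on $d,\nu,C_0,\mathcal T,\varepsilon$. The symbol $\asymp$ means equality up to such constants. Both $L$ and $N$ are assumed to exceed such a constant. Entropy is denoted by $H$, and $\|\cdot\|_k$ is the $L^k$ norm of a random variable. Define
$$h_N=\begin{cases}N^{d-\nu},&\nu<1,\\ N^{d-1}(\ln N)^{1/(2d)},&\nu=1,\\ N^{d(d-1)/(\nu+d-1)},&\nu>1,\end{cases}\qquad 
\omega(r)=\begin{cases}r^\nu,&\nu<1,\\ r\sqrt{\ln(e/r)},&\nu=1,\\ r,&\nu>1,\end{cases}$$
for $0<r\le1$, and set $\omega(r)=1$ for $r>1$. Note that $\omega(r)/r$ is nonincreasing.

Put $\omega_j=\omega(2^{-j})$ and $\sigma_j=c_12^{-\nu j}$, where $c_1$ is a small constant. Let $j_*$ be the largest $j\le J$ with $N^d2^{-\nu j}\ge2^{jd}\omega_j$. Then $j_*\to\infty$ as $N\to\infty$, and substitution gives
$$h_N\asymp N^d\sigma_{j_*}\asymp2^{j_*d}\omega_{j_*}. \tag{3}$$

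Fix an integer $q>\nu+d/2$. For a cube $D$, let $\operatorname{osc}_D f=\max_Df-\min_Df$. Let $e_D(f)$ be the uniform distance on $D$ from $f$ to the polynomials of degree less than $q$.

**Lemma 1.** *There are matrices $S_j:\mathbb R^{G_{j-1}}\to\mathbb R^{G_j}$, $1\le j\le J$, with the following properties. Here $P_j=S_J\cdots S_{j+1}$ and $P_J=I$, and terms containing $S_0$ are read as zero.*

*(a) The rows of $S_j$ and $P_j$ are probability vectors. Their $(x,x')$ entries vanish unless $|x-x'|_\infty\le(q+1)2^{-j}$. Each column of $P_j$ sums to $(N2^{-j})^d$.*

*(b) One can write $g=R+X_J$ with $X_j=S_jX_{j-1}+\sigma_j\xi_j$. Here $R$ is centered Gaussian, $\xi_j$ is standard Gaussian on $G_j$, and these vectors are independent. The field $g_j=R+X_j$ on $G_j$ satisfies*
$$\operatorname{Var}g_j(x)\ge c,\qquad \operatorname{Var}(g_j(x)-g(x))\le C\omega_j^2.$$

*(c) For all pixels, $\operatorname{Var}(g(x)+g(x'))\asymp1$. If $0<|x-x'|_\infty\le q+1$, then $\operatorname{Var}(g(x)-g(x'))\asymp\omega(|x-x'|)^2$. For any set $F$ of pixels,*
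$$\operatorname{Var}(g(x)\mid g|_F)\ge c\min\{1,\operatorname{dist}(x,F)\}^{2\nu}.$$

*(d) For a cube $D$ of level $j$, $\mathbb E\operatorname{osc}_Dg\le C\omega_j$ and $\mathbb E\,e_D(g)\le C\sigma_j$.*

*(e) For each block $B$, let $F_B$ be a function of the values of $g$ within $\ell^\infty$ distance $q+1$ of $B$. Then, for a constant $C_1$,*
$$\ln\mathbb E e^{\sum_BF_B}\le C_1^{-1}\sum_B\ln\mathbb Ee^{C_1F_B},\qquad \operatorname{Var}\sum_BF_B\le C_1\sum_B\operatorname{Var}F_B.$$

A point $x'\in G_{j-1}$ is a *parent* of $x\in G_j$ if $S_j(x,x')>0$. Each point has at most $C$ parents.

The next lemma counts pixels near a threshold. Let $\mathcal G$ be a centered Gaussian vector that contains $g$. A *weight* is a variable $U=1+\|\mathcal G\|$, for some seminorm, with $\mathbb EU\le C$.

**Lemma 2.** *Let $U_x$ be weights, let $b>0$, and let $I_x$ be the indicator of $\operatorname{dist}(g(x),\mathcal T)\le bU_x$. Let $x_1,\dots,x_k$ be distinct pixels whose values have covariance matrix $\Gamma$. Then for $p\in\{0,1,2\}$,*
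$$\mathbb E\prod_{i=1}^kU_{x_i}^pI_{x_i}\le\frac{(Ck^{(p+1)/2}b)^k}{\sqrt{\det\Gamma}}. \tag{4}$$
*For every block $B$ and level $j$,*
$$\Big\|\sum_{x\in G_j\cap B}U_xI_x\Big\|_2\le C(1+2^{jd}b). \tag{5}$$
*If $\nu<1$ and $b=\sigma_j$, then for all integers $k\ge1$,*
$$\Big\|\sum_{x\in G_j\cap B}I_x\Big\|_k\le Ck\,2^{j(d-\nu)}. \tag{6}$$

**Lemma 3.** *The cover has entropy $H(\mathbf c)\asymp Ah_N$. Its restriction $\mathbf c_B$ to a block satisfies $\|\ln P_c(\mathbf c_B)\|_2\le Ch_N$. Moreover, there is a constant $\tau\in(0,1)$ such that, if $g=\sqrt{1-\tau^2}\,g'+\tau g''$ with $g',g''$ independent copies of $g$, then*
$$I(\mathbf c_B;g'_B)\ge ch_N.$$
*These bounds hold uniformly when $\mathcal T$ is replaced by $\mathcal T/\lambda$, $1\le\lambda\le2$.*

Lemmas 1–3 are proved in Appendices A–C.

## V. Main Results

**Theorem 1.** *Under (2), for every $\nu>0$, all sufficiently large $L$ and $N$, and all $\delta\in(0,1]$,*
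$$c\sqrt{\delta A}\,h_N-C\ \le\ \ln M^*\ \le\ CAh_N.$$
*In particular, for fixed $A$ and $\delta$, $\ln M^*$ has the same order as $H(\mathbf c)$ when $N\to\infty$. The upper bound holds even if $m$ may depend on $g$.*

**Theorem 2.** *If in addition $\nu<1$, then*
$$\ln M^*\le C\big(\sqrt{\delta A}\,h_N+1\big)(\ln n)^{3/2}.$$

The gain over the SRL survives a small amount of sensor noise.

**Theorem 3.** *Let $g$, $L$, $N$ and $\delta$ be as in Theorem 1. Let the precover be $g+\varsigma Z$, where $Z$ is independent standard white noise and $\omega(1/N)\le\varsigma\le c/\sqrt{\ln N}$. Then*
$$\ln M^*\ge c\sqrt{\delta A}\,\varsigma N^d-C.$$

Both lower bounds rest on the following lemma. Without the quantizer, the divergence in it would have order $(\lambda-1)^2AN^d$.

**Lemma 4.** *There is a constant $\lambda_0\in(1,2]$ such that, for $1\le\lambda\le\lambda_0$,*
$$\mathcal D\big(P_{Q(\lambda g)}\,\|\,P_{Q(g)}\big)\le C(\lambda-1)^2A .$$

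*Proof.* Put $\alpha=\lambda-1$ and $t_i'=t_i/\lambda$, so that $Q(\lambda g)$ quantizes $g$ at the thresholds $t'_i$. The plan is to reproduce it by adding a shift that equals $t_i-t_i'$ near the $i$th contour. The shift is built from coarse to fine and rarely needs correction at fine levels.

Let $\mu$ be one sixteenth of the smallest gap in $\mathcal T$. Put $\kappa=\min(\nu,1)/3$ and $\mu_j=\mu(1+2^{-\kappa j})$. The field $\bar g_j=g_j-\sigma_j\xi_j$ is determined by $R,\xi_0,\dots,\xi_{j-1}$. Define, on $G_j$,
$$w_j(x)=\begin{cases}t_i-t_i',&\text{if }|\bar g_j(x)-t_i'|\le\mu_j\text{ for some }i,\\ (S_jw_{j-1})(x),&\text{otherwise.}\end{cases}$$
At most one index $i$ qualifies. Let $u_j=w_j-S_jw_{j-1}$. By Lemma 1(a), $|w_j(x)|$ and $|u_j(x)|$ are at most $C\alpha$.

Suppose $j\ge1$ and $u_j(x)\ne0$. Then $|\bar g_j(x)-t_i'|\le\mu_j$ for some $i$, and some parent $x'$ has $|\bar g_{j-1}(x')-t_i'|>\mu_{j-1}$. Hence
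$$|\bar g_j(x)-\bar g_{j-1}(x')|\ge c2^{-\kappa j}.$$
By Lemma 1(b) and (c), this difference is centered Gaussian with standard deviation at most $C\omega_j\le C2^{-2\kappa j}$. Therefore, for all $j\ge0$,
$$\mathbb E\,u_j(x)^2\le C\alpha^2\exp(-c4^{\kappa j}). \tag{7}$$

For each pixel $x$, define a continuous piecewise linear function $\psi_x$ as follows. It equals $w_J(x)$ within distance $\mu/2$ of $\bar g_J(x)$, and it equals $t_i-t_i'$ at each $t_i'$. It is linear between these knots and constant beyond them. The conditions are consistent, because $w_J(x)=t_i-t'_i$ whenever $|\bar g_J(x)-t_i'|\le\mu$. For the same reason, knots with different values are at least $\mu/2$ apart, so $|\psi_x|+|\psi_x'|\le C\alpha$.

Choose $\lambda_0$ so that $|\psi_x'|\le1/2$. The map $y\mapsto y+\psi_x(y)$ is then increasing and sends $t_i'$ to $t_i$. Thus $g^\dagger(x)=g(x)+\psi_x(g(x))$ satisfies $Q(g^\dagger)=Q(\lambda g)$.

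Set $\xi_j^\dagger=\xi_j+u_j/\sigma_j$ for $j<J$. By data processing, it suffices to bound the divergence of the law of $(R,\xi^\dagger_0,\dots,\xi^\dagger_{J-1},g^\dagger)$ from that of $(R,\xi_0,\dots,\xi_{J-1},g)$. The change from $\xi$ to $\xi^\dagger$ is triangular and invertible. In the chain rule, level $j<J$ therefore contributes $\sum_x\mathbb E u_j(x)^2/(2\sigma_j^2)$.

Running the recursion of Lemma 1(b) with $\xi^\dagger$ produces $X_j+w_j$. At the last level, the reference conditional law of pixel $x$ is thus Gaussian with mean $\bar g_J(x)+(S_Jw_{J-1})(x)$ and variance $\sigma_J^2$. After standardization, $g^\dagger(x)$ becomes $\xi+v(\xi)$, where $\xi=\xi_J(x)$ and
$$v(\xi)=\frac{\psi_x(\bar g_J(x)+\sigma_J\xi)-(S_Jw_{J-1})(x)}{\sigma_J}.$$
The pixels are conditionally independent. By a change of variables and the identity $\mathbb E\,\xi v=\mathbb Ev'$, each contributes
$$\mathbb E\big[\xi v+\tfrac12v^2-\ln(1+v')\big]\le\mathbb E\big[\tfrac12v^2+(v')^2\big].$$
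If $|\sigma_J\xi|<\mu/2$, then $v=u_J(x)/\sigma_J$ and $v'=0$. Otherwise $|v|+|v'|\le C\alpha/\sigma_J$. Together with (7), this bounds the total by
$$C\alpha^2A\Big(\sum_{j=0}^J2^{jd}\sigma_j^{-2}e^{-c4^{\kappa j}}+N^d\sigma_J^{-2}e^{-c/\sigma_J^2}\Big)\le C\alpha^2A. \tag{8}$$
∎

## VI. Achievability

The decoder will correlate the codewords with the centroid of the observed quantization cell. The next lemma shows that this centroid is large.

**Lemma 5.** *Let $Y$ and $Y'$ be independent standard Gaussian vectors, and let $Z=\sqrt{1-\tau^2}\,Y+\tau Y'$ with $0<\tau<1$. Let $\mathcal K$ be the cell containing $Z$ in a finite partition into convex sets, and let $b=\mathbb E[Z\mid\mathcal K]$. Then*
$$\mathbb E|b|^2\ge2\tau^2I(\mathcal K;Y),\qquad |b|^2\le-2\ln P(\mathcal K),\qquad \operatorname{Cov}(Z\mid\mathcal K)\preceq I.$$

*Proof.* Three standard facts are used.

- Marginals of log-concave functions are log-concave [19].
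- A density $e^{-V}$ on a convex set, with $\nabla^2V\succ0$, has covariance at most $\mathbb E(\nabla^2V)^{-1}$ [19].
- A law with density $f$ relative to the standard Gaussian has divergence from it at most $\frac12\mathbb E|\nabla\ln f|^2$, the mean being taken under that law [20].

The second fact gives the last claim. For a fixed cell with centroid $b$, Jensen's inequality gives $e^{|b|^2/2}=\mathbb Ee^{\langle b,Z\rangle}\ge P(\mathcal K)e^{|b|^2}$. This is the middle claim.

For the first claim, let $p_{\mathcal K}(y)$ be the probability of the cell given $Y=y$. Let $\Phi=-\nabla^2\ln p_{\mathcal K}$. The first fact gives $\Phi\succeq0$. Given $\mathcal K$, the negative log-density of $Y$ has Hessian $I+\Phi$. This conditional law is a convolution with $\mathcal N(0,\tau^2I)$, so $I+\Phi\preceq\tau^{-2}I$. Hence
$$\operatorname{Cov}(Y\mid\mathcal K)\preceq\mathbb E[(I+\Phi)^{-1}\mid\mathcal K]\preceq I-\tau^2\mathbb E[\Phi\mid\mathcal K].$$
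Taking traces and averaging gives
$$\tau^2\,\mathbb E\operatorname{tr}\Phi\le\mathbb E\big|\mathbb E[Y\mid\mathcal K]\big|^2\le\mathbb E|b|^2.$$
The functions $p_{\mathcal K}$ sum to one, so their Laplacians sum to zero. It follows that $\mathbb E\operatorname{tr}\Phi=\mathbb E|\nabla\ln p_{\mathcal K}(Y)|^2$. By the third fact, this is at least $2I(\mathcal K;Y)$. ∎

### A. The Lower Bound in Theorem 1

Let $a=c\sqrt{\delta/A}$ with $c$ small, and let $\lambda=\sqrt{1+a}$. The key consists of independent vectors $\eta_1,\dots,\eta_M\sim\mathcal N(0,\Sigma)$, and $m=\sqrt a\,\eta_W$. This is the codebook of [1], with its power raised by a factor of order $N^{d/2}$.

The vector $\tilde g=(g+m)/\lambda$ has the law of $g$, and $\mathbf s=Q(\lambda\tilde g)$. By Lemma 4, $\mathcal D(P_s\|P_c)\le\delta$.

For each block, let $\Sigma_B$ be the covariance of $g_B$, and put
$$Z_B=\Sigma_B^{-1/2}\tilde g_B,\qquad b_B=\mathbb E[Z_B\mid\mathbf s_B].$$
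The values of $\mathbf s_B$ divide the range of $Z_B$ into convex cells. Lemma 3, with thresholds $\mathcal T/\lambda$, and Lemma 5 give
$$\mathbb E|b_B|^2\ge ch_N,\qquad \mathbb E\langle b_B,Z_B\rangle^2\le\mathbb E|b_B|^4+\mathbb E|b_B|^2\le Ch_N^2.$$

The receiver forms the vector $u$ with blocks $u_B=\Sigma_B^{-1/2}b_B$. Then $\langle u,\tilde g\rangle=\sum_B\langle b_B,Z_B\rangle$. Lemma 1(e), applied to linear functions, gives $u^T\Sigma u\le C_1\sum_B|b_B|^2$. Each of these two sums over blocks has mean $A\,\mathbb E|b_B|^2$. By Lemma 1(e) again, each has variance at most $CAh_N^2$. Chebyshev's inequality shows that, with probability at least $1-C/A$,
$$\frac{\langle u,\tilde g\rangle}{\sqrt{u^T\Sigma u}}\ge\gamma:=c\sqrt{Ah_N}. \tag{9}$$

The receiver outputs the $w$ that maximizes the score $\langle u,\eta_w\rangle/\sqrt{u^T\Sigma u}$. Given $\tilde g$ and $W$, every wrong score is standard normal. Also,
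$$\eta_W=\rho\tilde g+\sqrt{1-\rho^2}\,\eta^\perp,\qquad \rho^2=\frac a{1+a},$$
where $\eta^\perp\sim\mathcal N(0,\Sigma)$ is independent of $\tilde g$. On the event (9), the correct score is therefore normal with mean at least $\rho\gamma$ and variance at most one. Comparing every score with $\rho\gamma/2$ gives
$$\Pr(\hat W\ne W)\le C/A+Me^{-\rho^2\gamma^2/8}. \tag{10}$$
Since $\rho^2\gamma^2\ge c\sqrt{\delta A}\,h_N$, and $C/A\le\varepsilon/2$ for large $L$, the lower bound follows. ∎

### B. Proof of Theorem 3

In the proof of Lemma 4, merge $\varsigma Z$ with $\sigma_J\xi_J$. This replaces $\sigma_J^2$ by $\sigma_J^2+\varsigma^2$ in (8). The sum remains bounded when $\varsigma\le c/\sqrt{\ln N}$. The codewords $\sqrt a(\eta_w+\varsigma Z_w)$, with independent white noises $Z_w$, therefore meet the divergence constraint.

Put $\tilde Z=(Z+\sqrt aZ_W)/\lambda$. Let $u$ be the graph Laplacian of $\mathbf s$, using only the grid edges $xx'$ that lie inside blocks. Then
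$$\langle u,\tilde Z\rangle=\sum_{xx'}(\mathbf s(x)-\mathbf s(x'))(\tilde Z(x)-\tilde Z(x')),\qquad |u|^2\le C\sum_{xx'}|\mathbf s(x)-\mathbf s(x')|.$$
By Gaussian integration by parts, each term of the first sum has mean $2\mathbb E[\mathbf s(x)\tilde Z(x)]\asymp\varsigma$.

Adding white noise only increases covariance determinants, so (5) holds for $y=\tilde g+\varsigma\tilde Z$. Apply it with thresholds $\mathcal T/\lambda$, with $b=\varsigma$, and with
$$U_x=1+\max_{x'\sim x}\big(|y(x)-y(x')|/\varsigma+|\tilde Z(x)-\tilde Z(x')|\big).$$
It shows that the contribution of a block to either sum has $L^2$ norm at most $C\varsigma N^d$.

The proof of Lemma 1(e) applies to the pair $(\tilde g,\tilde Z)$, whose covariance is $\Sigma\oplus I$. Thus $\langle u,\tilde Z\rangle/|u|\ge c\sqrt{\varsigma n}$ with probability at least $1-C/A$. Decoding with the scores $\langle u,Z_w\rangle/|u|$ gives (10) with $\gamma^2=c\varsigma n$. ∎

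## VII. Converse

### A. The Upper Bound in Theorem 1

For $\zeta\in(0,1)$, let $\mathcal A$ be the set of covers with probability at least $e^{-H(\mathbf c)/\zeta}$. Then $\ln|\mathcal A|\le H(\mathbf c)/\zeta$, and Markov's inequality gives $P_c(\mathcal A^c)\le\zeta$. By data processing,
$$P_s(\mathcal A^c)\ln(1/\zeta)\le\delta+\ln2.$$
Choose $\zeta$, depending only on $\varepsilon$, so that $P_s(\mathcal A^c)\le(1-\varepsilon)/2$. For each key, the decoder maps $\mathcal A$ to at most $|\mathcal A|$ messages. Hence $(1-\varepsilon)/2\le|\mathcal A|/M$, and Lemma 3 completes the proof. Independence of $m$ and $g$ was not used. ∎

### B. Proof of Theorem 2

Now $\nu<1$, so $\omega_j\asymp\sigma_j$. The proof constructs one statistic whose mean no embedding can lower. The receiver's information is then bounded by the increase in that mean.

A *link of level $j$* is a pair $e=(x,x')$, where $x\in G_j$ and $x'\ne x$ is a parent of $x$. For a fixed vector $m$, put $\theta_e=|m(x)-m(x')|/\sigma_j$. For a statistic $T$, write
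$$\Delta T=\mathbb E\,T(Q(g+m))-\mathbb E\,T(Q(g)).$$

**Lemma 6.** *There is a bounded function $\varphi$ with $\Delta\varphi(\mathbf s(x))\ge\min(1,m(x)^2)$ for all $m$. For each link $e=(x,x')$ of level $j$, there is a function $T_e$ of $(\mathbf s(x),\mathbf s(x'))$ that differs from $|\mathbf s(x)-\mathbf s(x')|$ by at most $C\sigma_j$ and satisfies, for all $m$,*
$$\Delta T_e\ge c\sigma_j\min(1,\theta_e^2),\qquad \Pr(\mathbf s(x)\ne\mathbf s(x'))\le\Delta T_e+C\sigma_j. \tag{11}$$

*Proof.* Let $f$ be the density of $g(x)$ and $v$ its variance. Consider
$$\frac{1\{y<t_1\}}{f(t_1)}+\frac{1\{y\ge t_K\}}{f(t_K)},$$
which is a function of $Q(y)$. At $y=g(x)+a$, the derivative of its mean in $a$ is $e^{-a^2/2v}(e^{at_K/v}-e^{at_1/v})$. This has the sign of $a$, and its modulus is at least $c|a|$ for $|a|\le1$. A constant multiple of this function serves as $\varphi$.

Also define $\varphi_1(Q(y))=1\{y\ge t_1\}/f(t_1)$. Then $\Delta\varphi_1(\mathbf s(x))=m(x)+O(m(x)^2)$.

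By stationarity, $V=(g(x)+g(x'))/2$ and $Y=g(x)-g(x')$ are independent. Their standard deviations have orders $1$ and $\sigma_j$. Put $a=(m(x)+m(x'))/2$ and $b=m(x)-m(x')$. Then
$$F(a,b):=\mathbb E|\mathbf s(x)-\mathbf s(x')|=\mathbb E\,\chi(a,|Y+b|),\qquad \chi(a,r)=\sum_i\int_{-r/2}^{r/2}f_V(t_i-a+y)\,dy.$$
The function $F(\cdot,0)$ and its first two derivatives are $O(\sigma_j)$. Furthermore,
$$F(a,b)-F(a,0)=\int_0^\infty\partial_r\chi(a,r)\,\big[\Pr(|Y+b|>r)-\Pr(|Y|>r)\big]\,dr.$$
Both factors in the integral are nonnegative. Suppose $|a|\le1$ and $r$ lies between one and two standard deviations of $Y$. Then the first factor is at least $c$ and the second is at least $c\min(1,\theta_e^2)$. So for $|a|\le1$ the integral is at least $c\sigma_j\min(1,\theta_e^2)$.

Define
$$T_e=|\mathbf s(x)-\mathbf s(x')|+\sum_{z\in\{x,x'\}}\Big(C_2\sigma_j\varphi(\mathbf s(z))-\tfrac12\partial_aF(0,0)\,\varphi_1(\mathbf s(z))\Big).$$
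If $|m(x)|$ and $|m(x')|$ are at most one, the terms linear in $a$ cancel in $\Delta T_e$. For large $C_2$, the $\varphi$ terms absorb the quadratic remainders. Otherwise the $\varphi$ terms contribute at least $C_2\sigma_j$, and the other terms contribute at least $-C\sigma_j$. This proves the first inequality in (11). The second holds because $F(0,0)\le C\sigma_j$ and the added terms are $O(\sigma_j)$. ∎

Define
$$T=\sum_{x\in G_0}\varphi(\mathbf s(x))+\sum_eT_e,$$
where the second sum is over the links of all levels. Let $T_B$ collect the terms with $x\in B$.

If a link has $\mathbf c(x)\ne\mathbf c(x')$, then $\operatorname{dist}(g(x),\mathcal T)\le\sigma_jU_x$, where $U_x=1+\max_{x'}|g(x)-g(x')|/\sigma_j$. Summing (6) over the levels gives $\|T_B(\mathbf c)\|_k\le Ckh_N$ for all $k$. By Lemma 1(e),
$$\ln\mathbb E\exp\Big(z\,\frac{T(\mathbf c)-\mathbb ET(\mathbf c)}{h_N}\Big)\le CAz^2,\qquad 0\le z\le c.$$
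For any code satisfying (1), the variational formula for divergence now gives $z\,\mathbb E_m\Delta T/h_N\le\delta+CAz^2$. Here $\mathbb E_m$ averages over the random vector $m$. Taking $z=c\sqrt{\delta/A}$ yields
$$\mathbb E_m\Delta T\le C\sqrt{\delta A}\,h_N. \tag{12}$$

**Lemma 7.** *For any $m$ independent of $g$, $I(m;\mathbf s)\le C(\ln n)^{3/2}(\mathbb E_m\Delta T+1)$.*

*Proof.* Let $\Lambda=C_3\sqrt{\ln n}$ with $C_3$ large, and let $z_j=g_j+m$ on $G_j$. Call $x\in G_j$ *open* if $\operatorname{dist}(z_j(x),\mathcal T)\le\Lambda\sigma_j$, and *closed* otherwise. Let $O_j(x)$ be the real number $z_j(x)$ if $x$ is open, and the label $Q(z_j(x))$ if $x$ is closed. Since $O_J$ determines $\mathbf s$ and $R$ is independent of $m$,
$$I(m;\mathbf s)\le I(m;O_0,\dots,O_J\mid R).$$

Write
$$z_j=\hat z_j+(m-S_jm)+\sigma_j\xi_j,\qquad \hat z_j=S_jz_{j-1}+R-S_jR,$$
where $m$ and $R$ are restricted to the appropriate grids. Given $m,R,\xi_0,\dots,\xi_{j-1}$, the variables $O_j(x)$ are independent. Let $\pi$ be the conditional law of one of them.

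Next define a prediction $\pi^\circ$ that uses only $R$ and $O_{j-1}$.

- If all parents of $x$ are open, then $\hat z_j(x)$ is known. Let $\pi^\circ$ be the law that $O_j(x)$ would have if $z_j(x)\sim\mathcal N(\hat z_j(x),\sigma_j^2)$. This case includes $j=0$.
- Otherwise, let $\pi^\circ$ be the point mass at the label of the first closed parent, in a fixed order.

Let $\Upsilon$ be the equal mixture of the uniform law on labels and the uniform law on $\{y:\operatorname{dist}(y,\mathcal T)\le\Lambda\sigma_j\}$. Put $\bar\pi=(1-1/n)\pi^\circ+\Upsilon/n$. Using the kernels $\bar\pi$ as a reference law, the chain rule and convexity give
$$I(m;\mathbf s)\le\sum_{j,x}\mathbb E\,\mathcal D(\pi\|\bar\pi).$$

Since $\pi\le C\Lambda\Upsilon$, we have $d\pi/d\bar\pi\le C\Lambda n$. Write $\mathcal H^2(\pi,\pi')=\int(\sqrt{d\pi}-\sqrt{d\pi'})^2$. The elementary inequality $r\ln r-r+1\le C(1+\ln_+r)(\sqrt r-1)^2$ gives
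$$\mathcal D(\pi\|\bar\pi)\le C\ln n\,\big(\mathcal H^2(\pi,\pi^\circ)+1/n\big).$$

Fix $m$, and let $\Delta_{j,x}\ge0$ be the part of $\Delta T$ that comes from the point $x$ at level $j$. There are at most $2n$ pairs $(j,x)$. It therefore suffices to prove
$$\mathbb E\,\mathcal H^2(\pi,\pi^\circ)\le C\Lambda\Delta_{j,x}+C/n. \tag{13}$$
For $j=0$, this follows from $\mathcal H^2\le C\min(1,m(x)^2)$.

For $j\ge1$, let $\theta$ be the largest $\theta_e$ among the level-$j$ links at $x$. By Lemma 1(b), any given point of level $j$ or $j-1$ is open with probability at most $C\Lambda\sigma_j$. When all parents are open, $\mathcal H^2\le C\min(1,\theta^2)$. By (11), this case contributes at most $C\Lambda\Delta_{j,x}$.

The remaining case contributes at most $2\sum_{x'}\Pr(\mathcal E_{x'})$. Here $\mathcal E_{x'}$ is the event that the parent $x'$ is closed and $O_j(x)\ne O_{j-1}(x')$.

If $\theta\le1$, note that $\mathcal E_{x'}$ forces $|z_j(x)-z_{j-1}(x')|\ge\Lambda(\sigma_{j-1}-\sigma_j)$. This difference is Gaussian, with mean and standard deviation $O(\sigma_j)$. Hence $\Pr(\mathcal E_{x'})\le1/n$.

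If $\theta>1$, then $\Delta_{j,x}\ge c\sigma_j$. The event $\mathcal E_{x'}$ forces one of the following.

- The point $x$ is open. This has probability at most $C\Lambda\sigma_j$.
- The values $\mathbf s(x)$ and $\mathbf s(x')$ differ. By (11), this has probability at most $\Delta_{j,x}+C\sigma_j$.
- Either $|g_j(x)-g(x)|>\Lambda\sigma_j$ or $|g_{j-1}(x')-g(x')|>\Lambda\sigma_{j-1}$. By Lemma 1(b), this has probability at most $1/n$.

This proves (13). ∎

Finally, Fano's inequality and data processing give $(1-\varepsilon)\ln M\le I(m;\mathbf s)+\ln2$. Theorem 2 follows from Lemma 7 and (12). ∎

## VIII. Relationship to the SRL

For a fixed, large field of view and a fixed $\delta$, Theorem 1 gives the following orders for the maximum payload.

| Smoothness | Images ($d=2$) | Video or volumes ($d=3$) |
|---|---|---|
| $\nu<1$ | $n^{1-\nu/2}$ | $n^{1-\nu/3}$ |
| $\nu=1$ | $n^{1/2}(\ln n)^{1/4}$ | $n^{2/3}(\ln n)^{1/6}$ |
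| $\nu>1$ | $n^{1/(\nu+1)}$ | $n^{2/(\nu+2)}$ |

The order is $\sqrt n$ only when $d\ge3$ and $\nu=d-1$. For example, the finite-range Gibbs precover of Section IV with $d=3$ and $r=2$ carries order $n^{5/6}$ nats. At the largest noise level allowed in Theorem 3, the payload is at least of order $n/\sqrt{\ln n}$.

The expression in [1] is consequently not an upper bound for quantized covers. Replacing the quantized divergence by the larger continuous one tightens the security constraint, so it cannot yield a converse. Lemma 4 shows that the two divergences can differ by a factor of order $N^d$.

The square root remains in the field of view. If $\nu<1$, $\delta$ is fixed, and $A=n^{\beta+o(1)}$ with $0\le\beta\le1$, Theorems 1 and 2 give
$$\ln M^*=n^{\beta/2+(1-\beta)(1-\nu/d)+o(1)}.$$

## IX. Discussion

The results support the expectation in [1] that textured covers hide more than smooth ones. In this model, texture changes the exponent itself. They also show that the codebook shape proposed there is order-optimal at a fixed field of view, once its power is set by $A$ rather than by $n$.

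The following limits should be noted.

- Leading constants are not determined, and the logarithmic factor in Theorem 2 may be removable.
- For $\nu\ge1$, the dependence on $A$ is located only between $\sqrt A$ and $A$.
- The sender must have access to the signal before quantization.
- Sensor noise of fixed positive variance is not covered. The constants depend on the quantizer, so no claim is made about payloads at the resolutions and bit depths of present cameras.
- As in [1], the entire codebook is secret, and the decoder is not computationally efficient.

## X. Conclusion

For quantized Gaussian covers with a power-law spectrum and embedding before quantization, the secure payload at a fixed, large field of view was shown to have the order of the cover's entropy. This order was computed for every smoothness and every dimension $d\ge2$. For rough covers, the joint law in resolution and field of view was found up to a logarithmic factor. The underlying fact is that the detectability of a small change of amplitude stays bounded as the resolution grows, while the information available to the receiver does not.

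## Appendix A: Proof of Lemma 1

*(a)* For $i\le j$, let $E_{j,i}$ extend a vector from $G_i$ to $G_j$ as a constant on each cube of level $i$. Let $\mathsf M_{j,i}$ be the moving average on $G_j$ over a cube with $\ell=2^{j-i}$ points per side. Define $S_j=\mathsf M_{j,j-1}^qE_{j,j-1}$. Apply the identity $\prod_{r<j-i}(1+z^{2^r})=\sum_{r<\ell}z^r$ to the filters in each coordinate. It gives
$$S_j\cdots S_{i+1}=\mathsf M_{j,i}^qE_{j,i}, \tag{14}$$
from which (a) follows.

*(b)* Define the stationary covariance
$$\Sigma'=\sum_{j=0}^J2^{-2\nu j}(N2^{-j})^d\,\mathsf M_{J,j}^q(\mathsf M_{J,j}^q)^T.$$
The frequency response of $\mathsf M_{J,j}$ has modulus at most $C\min(1,2^j/|k|)$. Its modulus is at least $c$ when $|k|_\infty\le\pi2^j$. Since $2q>2\nu+d$, summing over $j$ and using (2) gives $c\Sigma\preceq\Sigma'\preceq C\Sigma$.

Also $E_{J,j}E_{J,j}^T\preceq(N2^{-j})^dI$. Hence $\sum_j\sigma_j^2P_jP_j^T\preceq\Sigma$ when $c_1$ is small, and the difference is the covariance of $R$.

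The rows of $S_j\cdots S_1$ are probability vectors with boundedly many nonzero entries. Thus $\xi_0$ alone contributes variance at least $c$ to $g_j(x)$, and likewise to $g(x)+g(x')$.

Adjacent rows of the matrix (14) differ by at most $2/\ell$ in $\ell^1$ norm. Separating the contributions of the $\xi_i$ therefore gives
$$\operatorname{Var}(X_J(x)-X_j(x))\le C\sum_i\sigma_i^2\min(1,4^{i-j})\le C\omega_j^2.$$

*(c)* By (2), $\operatorname{Var}g(x)\le C$. With the lower bound just obtained, this proves the claim about sums. Also by (2),
$$\operatorname{Var}(g(x)-g(x'))\asymp A^{-1}\sum_k(1+|k|)^{-2\nu-d}\sin^2\frac{k\cdot(x-x')}2.$$
Put $r=|x-x'|$. For the upper bound, bound the squared sine by $\min(1,|k|^2r^2)$. For the lower bound, keep the terms with $|k|\le1/r$ and use the symmetry of the frequency grid. Comparison with an integral gives order $\omega(r)^2$ in both cases.

For the conditional variance, assume $x\notin F$. Take the least $j$ with $2(q+1)\sqrt d\,2^{-j}<\operatorname{dist}(x,F)$, or $j=J$ if there is none. Some column of $P_j$ is at least $c$ at $x$ and vanishes on $F$. The corresponding coordinate of $\xi_j$ contributes conditional variance at least $c\sigma_j^2$.

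*(d)* Extend $g$ to a trigonometric polynomial, and let $g^{\le}$ be its part with $|k|\le2^j$. By (2), the quantity $2^{-j|\alpha|}\|\partial^\alpha g^\le(x)\|_2$ is at most $C\omega_j$ for $|\alpha|\ge1$. It is at most $C\sigma_j$ for $|\alpha|\ge q$. The Sobolev inequality on the rescaled cube and Taylor's theorem give both claims for $g^\le$.

For $i>j$, the same Sobolev inequality shows that the band $2^{i-1}<|k|\le2^i$ has expected supremum at most $C\sigma_i$ on any cube of side $2^{-i}$. By Gaussian concentration, its expected supremum on $D$ is at most $C\sigma_i\sqrt{i-j}$. These bounds sum to at most $C\sigma_j\le C\omega_j$.

*(e)* The matrix $\Sigma'$ vanishes between pixels at $\ell^\infty$ distance greater than $q$. Let each $u_B$ be supported within distance $q+1$ of $B$. The Cauchy–Schwarz inequality for $\Sigma'$, together with $c\Sigma\preceq\Sigma'\preceq C\Sigma$, gives
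$$\operatorname{Var}\sum_B\langle u_B,g\rangle\le C_1\sum_B\operatorname{Var}\langle u_B,g\rangle.$$
Theorem 1 of [21] states the following. If centered jointly Gaussian vectors $Y_B$ have joint covariance at most $C_1$ times its block diagonal, then for nonnegative $f_B$,
$$\mathbb E\prod_Bf_B(Y_B)\le\prod_B\|f_B(Y_B)\|_{C_1}.$$
This is the first claim. Replacing $F_B$ by $zF_B$ and expanding at $z=0$ gives the second claim for bounded $F_B$. Truncation extends it to square-integrable $F_B$. ∎

## Appendix B: Proof of Lemma 2

Let $Y=(g(x_i))_{i\le k}$ and $Z=\Gamma^{-1/2}Y$. Write $\mathcal G=\mathcal G^\perp+\Theta Z$, with $\mathcal G^\perp$ independent of $Z$. For each of the seminorms, Jensen's inequality gives $\mathbb E\|\mathcal G^\perp\|\le C$. Conditioning on $\langle e,Z\rangle$ similarly gives $\|\Theta e\|\le C$ for every unit vector $e$.

On the shell $l\le|Z|<l+1$, it follows that
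$$U_{x_i}\le V_i:=\|\mathcal G^\perp\|_{x_i}+C(l+1).$$
On this shell the density of $Y$ is at most $e^{-l^2/2}/\sqrt{\det\Gamma}$. Given $\mathcal G^\perp$, the indicator $I_{x_i}$ confines $Y_i$ to a set of length at most $2KbV_i$.

The $L^r$ norm of a Gaussian seminorm is at most $C\sqrt r$ times its mean [22]. By Hölder's inequality, the left side of (4) is therefore at most
$$\frac{(Cb)^k}{\sqrt{\det\Gamma}}\sum_{l\ge0}e^{-l^2/2}(\sqrt k+l)^{(p+1)k}.$$
The sum is at most $(C\sqrt k)^{(p+1)k}$, which proves (4).

For two pixels in one block, Lemma 1(c) gives
$$\sqrt{\det\Gamma}\ge c\,\omega(|x-x'|)\ge c|x-x'|. \tag{15}$$
Since $d\ge2$, the sum of $|x-x'|^{-1}$ over distinct points of $G_j\cap B$ is at most $C2^{2jd}$. Expanding the square and applying (4) proves (5).

For (6), $\det\Gamma$ is the product of the successive conditional variances, and Lemma 1(c) bounds each of these from below. For nonempty $F\subset G_j\cap B$ with $|F|\le k$, splitting at distance $k^{-1/d}$ gives
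$$\sum_{x\in (G_j\cap B)\setminus F}\operatorname{dist}(x,F)^{-\nu}\le C2^{jd}k^{\nu/d}.$$
Let $X=\sum_xI_x$. Summing (4) over $x_k,\dots,x_1$ in turn bounds the $k$th factorial moment of $X$ by $(Ck^{1/2+\nu/d}2^{j(d-\nu)})^k$. Now $\nu/d\le1/2$, and
$$X^k\le(2k)^k+2^kX(X-1)\cdots(X-k+1).$$
This proves (6). ∎

## Appendix C: Entropy of the Quantized Field

This appendix proves Lemma 3. All constants are uniform over the threshold sets $\mathcal T/\lambda$, $1\le\lambda\le2$.

*Lower bound.* Let $j=j_*$ and $\ell=N2^{-j}$. By (3), $\ell^d\sigma_j\asymp\omega_j$. In each block, select at least $c2^{jd}$ points $v\in G_j$ whose columns in $P_j$ have disjoint supports inside the block. By Lemma 1(a), the set $F_v=\{x:P_j(x,v)\ge c\}$ has order $\ell^d$ pixels. Define
$$Y_v=1\{|\xi_j(v)|\le C_4\}\cdot\#\{x\in F_v:|g(x)-t_1|\le\sigma_j\}.$$

Each pixel satisfies $|g(x)-t_1|\le\sigma_j$ with probability at least $c\sigma_j$. Apply (4) with $k=p=1$ and the weight $1+|\xi_j(v)|$. It shows that, for large $C_4$, the restriction on $\xi_j(v)$ removes at most half of this probability. Thus $\mathbb EY_v\ge c\omega_j$.

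For $r\le C2^{-j}$ we have $1/\omega(r)\le C2^{-j}/(r\omega_j)$. So (4) and (15) give
$$\mathbb EY_v^2\le C\big(\ell^d\sigma_j+\ell^{2d}\sigma_j^2/\omega_j\big)\le C\omega_j.$$
By the Cauchy–Schwarz inequality, $\Pr(Y_v>0)\ge c\omega_j$.

Let $\mathcal F$ be generated by $R$ and all coordinates of $\xi_0,\dots,\xi_J$ except the selected $\xi_j(v)$. Given $\mathcal F$, the restrictions of $\mathbf c$ to the sets $F_v$ are independent. If $Y_v>0$, then some $x\in F_v$ satisfies
$$\big|\mathbb E[g(x)\mid\mathcal F]-t_1\big|\le(1+C_4)\sigma_j.$$
On this $\mathcal F$-measurable event, the restriction to $F_v$ has conditional entropy at least $c$, because $g(x)$ has conditional standard deviation at least $c\sigma_j$. Summing over $v$ and using (3) gives
$$H(\mathbf c_B)\ge ch_N,\qquad H(\mathbf c)\ge cAh_N. \tag{16}$$

*Upper bound.* Let $g=\sqrt{1-\tau^2}\,g'+\tau g''$ with $0<\tau\le1$, and fix a level $j_1$. The following prefix code describes $\mathbf c_B$ to a decoder that knows $g'_B$.

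Call a cube *active* if $\mathbf c$ is not constant on it. For a cube $D$ of level $j$, put
$$U_D=1+e_D(g'')/\sigma_j+\operatorname{osc}_D(g)/\omega_j.$$
By Lemma 1(d), this is a weight. If $D$ is active, the value of $g$ at its corner is within $\omega_jU_D$ of $\mathcal T$.

The encoder visits $B$ and then the children of active cubes, down to level $j_1$. For each visited cube it states whether the cube is active. For an inactive cube it sends the constant value. For an active cube it sends $\lceil U_D\rceil$, followed by a polynomial of degree less than $q$ that is within $\sigma_jU_D$ of $g''$ on $D$.

To find the cost of this polynomial, let $D'$ be the cube of level $j-1$ containing $D$. On $D$, the best approximation is within $C\sigma_j(\lceil U_D\rceil+\lceil U_{D'}\rceil)$ of the polynomial already sent for $D'$. A point of a $\sigma_j$-net of this ball has the required accuracy. The polynomial space has bounded dimension, so the cost is at most $C(U_D+U_{D'})$ nats. For $D=B$, the encoder starts from the zero polynomial and first sends $\lceil\max_B|g''|\rceil$. The resulting extra cost has bounded $L^2$ norm.

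In an active cube of level $j_1$, the decoder now knows each $g(x)$ to within $\tau\sigma_{j_1}\lceil U_D\rceil$. The encoder sends $\mathbf c(x)$ only where this interval meets $\mathcal T$. Such pixels satisfy $\operatorname{dist}(g(x),\mathcal T)\le4\tau\sigma_{j_1}U_D$.

Apply (5) to the corners of the cubes at each level, and then to these pixels. The numbers $2^{jd}\omega_j$ at least double from one level to the next. With $j_1=j_*-i$, the total length $\mathsf L$ in nats therefore satisfies
$$\|\mathsf L\|_2\le C\big(2^{j_1d}\omega_{j_1}+\tau N^d\sigma_{j_1}\big)\le Ch_N\big(2^{-i}+\tau2^{\nu i}\big). \tag{17}$$

First take $\tau=1$ and $i=0$, so that no side information is used. Kraft's inequality gives $\Pr(-\ln P_c(\mathbf c_B)>\mathsf L+r)\le e^{-r}$. Hence $\|\ln P_c(\mathbf c_B)\|_2\le Ch_N$, and by subadditivity $H(\mathbf c)\le CAh_N$.

Next take $i$ to be a large constant, and then $\tau$ to be a small one. By (17), $H(\mathbf c_B\mid g'_B)\le\mathbb E\,\mathsf L$ is at most half of the first lower bound in (16). Therefore $I(\mathbf c_B;g_B')\ge ch_N$. ∎
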